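# Comparing Probabilistic Classifiers for Joint Decisions: The ROC Sandwich

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability forecasts often feed decisions about many cases at once, linked by budgets, fixed costs, or network constraints. Murphy curves identify the better of two forecasts for users who treat each case separately, and Blackwell's theorem covers all users when both forecasts are calibrated. We settle the comparison for arbitrary forecasts and all users whose payoffs are linear in the outcomes. One forecast dominates another if, and only if, a curve from an explicit one-parameter family fits between their receiver operating characteristic (ROC) curves. The smallest misfit equals the worst-case loss exactly. The result covers multistage decisions and extends, through optimal transport, to any number of classes and to real-valued outcomes. In particular, the largest gain that any user obtains from isotonic recalibration equals the Kuiper calibration error. We also determine for which classes of 0–1 optimization problems the Murphy diagram measures the cost of miscalibration up to a constant factor. These are exactly the classes in which exchanges of bounded size certify optimality. In every other class, the worst-case cost is of the order of the square root of the gap in the diagram.

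## 1 Introduction

Hospitals allocate beds, lenders assemble portfolios, and utilities schedule repairs on the basis of predicted probabilities. The provider of such forecasts rarely knows the optimization problems in which they will be used. A central task of forecast evaluation is therefore to recognize when one forecast serves every user at least as well as another.

Dimitriadis et al. (2023) recommend a triptych of displays: the reliability diagram, the ROC curve, and the Murphy curve. For calibrated forecasts they prove that dominance in ROC curves, dominance in Murphy curves, and greater sharpness are equivalent. Without calibration, a uniformly lower Murphy curve is the accepted certificate of higher economic value.

That certificate concerns users who decide on each case in isolation. Table 1 shows what can happen otherwise. The forecasts $X_1$ and $X_2$ share their ROC curve, while $X_1$ has the better reliability curve and the lower Murphy curve. A large clinic can treat half of its patients and earns one unit for each treated patient who has the condition. It may treat an arbitrary half, or pay 0.14 per patient to target the high-risk half. With $X_2$ it rightly declines to pay. With $X_1$ it pays, and loses 0.04 per patient.

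**Table 1.** Two forecasts for a population with two equally large groups.

| | Low risk | High risk | Implied gain from targeting |
|---|---|---|---|
| True probability | 0.2 | 0.6 | 0.10 |
| Forecast $X_1$ | 0.2 | 0.8 | 0.15 |
| Forecast $X_2$ | 0.4 | 0.8 | 0.10 |

In this article we find the criterion that does cover joint decisions. It uses only information shown in the triptych. Among the fraction $c$ of cases ranked highest by $X_j$, let $L_j(c)$ be the mass of events that the forecast promises and $H_j(c)$ the mass that it delivers. The curve $H_j$ is the ROC curve in different coordinates. If the forecast distributions differ, then $X_1$ dominates $X_2$ exactly when

$$
H_2\;\le\;L_1+\lambda(L_1-L_2)\;\le\;H_1\qquad\text{for some }\lambda\ge0. \tag{1}
$$

We call (1) the ROC sandwich. We obtain the exact worst-case loss when it fails, and we classify the optimization problems for which the Murphy diagram remains a sound guide to the cost of miscalibration.

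There is a substantial literature on forecast comparison. The theorems of Blackwell (1953) and Le Cam (1964) concern users who interpret their information correctly, which amounts to calibration. For uncalibrated forecasts and a single decision, dominance is characterized by Schervish (1989), Ehm et al. (2016), and Krüger and Ziegel (2021). Closest to our first result is the work of Feng et al. (2025), who compute the worst-case payoff difference between two uncalibrated forecasts of one binary event, extending the calibration decision loss of Hu and Wu (2024). Research on prediction followed by optimization typically fixes the downstream problem (Elmachtoub and Grigas, 2022), with fast rates under margin conditions (Hu et al., 2022). To our knowledge, the criterion (1), its quantitative and multivariate forms, and the classification by exchange size are new.

Sections 2 and 3 introduce the users and the curves. Section 4 presents the comparison theorem, Section 5 treats the cost of miscalibration, and Section 6 discusses limitations. Rigorous statements and all proofs are in Appendix A.

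## 2 Users turn forecasts into joint decisions

Let $X_1$ and $X_2$ be probability forecasts for a binary outcome $Y$. A user faces $n$ independent cases, selects actions $a_1,\dots,a_n\in[0,1]$ from an arbitrary feasible set, and receives

$$
\sum_{i=1}^n a_iy_i-C(a_1,\dots,a_n), \tag{2}
$$

where $C$ is an arbitrary cost function. She takes the forecasts at face value, so she optimizes (2) with forecasts in place of outcomes. She may see all forecasts at once, or have to act as they arrive.

The cost $C(a)=\theta\sum_i a_i$ gives the classical cost–loss user, whose payoff determines the Murphy curve at $\theta$. A quota on $\sum_i a_i$ gives a user whose payoff determines a point on the ROC curve as $n$ grows. Knapsack, routing, and matching problems with uncertain rewards also have the form (2). When all forecasts are seen at once, the negative payoff is a proper scoring rule for the $n$ marginal probabilities. The Brier score arises in this way, and so does the Mann–Whitney statistic studied by Byrne (2016), up to scaling and terms that involve only the outcomes.

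Let $V_j$ be the true expected payoff per case under $X_j$, and put

$$
\Delta(X_1,X_2)=\sup\,(V_2-V_1),
$$

with the supremum over all $n$ and all users. This is the most that anyone can lose by receiving $X_1$ instead of $X_2$. We say that $X_1$ *dominates* $X_2$ if $\Delta(X_1,X_2)=0$.

## 3 Two curves record what a forecast promises and delivers

Let $Q_j$ be the quantile function of $X_j$ and $m_j(x)=\mathbb E[Y\mid X_j=x]$ its reliability curve. For $c\in[0,1]$, define

$$
L_j(c)=\int_{1-c}^1Q_j(u)\,du,\qquad H_j(c)=\int_{1-c}^1m_j(Q_j(u))\,du. \tag{3}
$$

These are versions of the Lorenz and concentration curves (Denuit et al., 2019). The concave curve $L_j$ encodes the distribution of the forecast values. If $\pi=\mathbb EY\in(0,1)$, the ROC curve consists of the points

$$
\left(\frac{c-H_j(c)}{1-\pi},\ \frac{H_j(c)}{\pi}\right),
$$

as in the rate parameterization of Hernández-Orallo et al. (2013). Hence $H_1\ge H_2$ says that $X_1$ has the higher ROC curve, and $L_j=H_j$ says that $X_j$ is calibrated.

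## 4 Putting it together: The ROC sandwich

### 4.1 Dominance and worst-case loss

Write $Z_\lambda=L_1+\lambda(L_1-L_2)$. The following fact summarizes Theorems 3 and 4.

**Fact 1.** *If $X_1$ and $X_2$ have different distributions, then*

$$
\Delta(X_1,X_2)=\min_{\lambda\ge0}\Big\{\max_c\,\big(Z_\lambda-H_1\big)(c)+\max_c\,\big(H_2-Z_\lambda\big)(c)\Big\}. \tag{4}
$$

*In particular, dominance is equivalent to (1). If the distributions agree, then $\Delta(X_1,X_2)=\max_c(H_2-H_1)(c)$.*

Thus a comparison across optimization problems of every size reduces to the minimization of a convex function of one variable. For empirical data, the curves are obtained by sorting, and (4) is exact for the record itself, with no assumption of independence.

The sandwich also explains why a forecast dominates. With $t=1/(1+\lambda)$ we have $L_1=(1-t)L_2+tZ_\lambda$. So (1) describes three successive improvements of the pair of curves:

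$$
(L_2,H_2)\;\longrightarrow\;(L_2,Z_\lambda)\;\longrightarrow\;(L_1,Z_\lambda)\;\longrightarrow\;(L_1,H_1).
$$

The first and third steps raise the ROC curve and keep the forecast distribution. The second moves every forecast value the same fraction of the way to its recalibrated value. In this sense, discrimination and calibration account for every instance of dominance. The intermediate pairs are formal, since the slope of $Z_\lambda$ may leave $[0,1]$.

For an illustration, consider Scenario A. The forecast $X_1$ takes the values 0.3 and 0.7 equally often, with event frequencies 0.15 and 0.65. The forecast $X_2$ takes the values 0.4 and 0.8 equally often, with event frequencies 0.3 and 0.5. At $c=\frac12$ the curves $H_2$, $Z_1$, and $H_1$ equal 0.25, 0.30, and 0.325, and at $c=1$ they all equal 0.4. Hence $X_1$ dominates, although it overpredicts throughout.

### 4.2 What the separate displays cannot show

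For calibrated forecasts, (4) reduces to the worst-case loss of a cost–loss user. The guarantee of Dimitriadis et al. (2023) therefore carries over to joint decisions, as Blackwell's theorem predicts. Without calibration, the requirement is much stronger than a lower Murphy curve.

**Fact 2.** *Among forecasts with a common ROC curve, the only changes that harm no user move all forecast values the same fraction of the way to their recalibrated values.*

That such moves are harmless is a familiar consequence of convexity. Corollary 5 shows that there are no others. In Table 1 only one group is corrected, and (4) gives $\Delta(X_1,X_2)=0.1$.

No bounded number of cases suffices to check dominance. In Scenario B, let $X_1$ be uniform on $[0,1]$ with

$$
m_1(x)=x-\varepsilon x(1-x)(2x-1),\qquad 0<\varepsilon\le1,
$$

and let $X_2=\frac12$. Every user who decides jointly on at most $1/\varepsilon$ cases weakly prefers $X_1$. Nevertheless $\Delta(X_1,X_2)=\varepsilon/32$, as Proposition 6 shows.

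## 5 Exchange size governs the cost of miscalibration

We now compare a forecast $X$ with its own recalibration. The *Kuiper calibration error* is

$$
\sup_I\big|\mathbb E[(Y-X)\mathbf 1\{X\in I\}]\big|,
$$

where $I$ ranges over intervals (Arrieta-Ibarra et al., 2022). Rossellini et al. (2025) use it to bound the gain from monotone recalibration in a single binary decision. For joint decisions it has an exact meaning.

**Fact 3.** *The largest gain per case that any user obtains from isotonic recalibration equals the Kuiper calibration error.*

The Murphy diagram reports a different number. With $q=\mathbb E[Y\mid X]$, the largest gain of a cost–loss user is

$$
\kappa=\sup_{\theta}\,\mathbb E\big[(q-\theta)_+\mathbf 1\{X\le\theta\}+(\theta-q)_+\mathbf 1\{X>\theta\}\big]. \tag{5}
$$

In the scaling of Dimitriadis et al. (2023), $2\kappa$ is the largest vertical gap between the Murphy curves of $X$ and $q$. If the reliability curve is nondecreasing, then $q$ is the isotonic recalibration.

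The two numbers can be of different orders. In Scenario C, let $X$ be uniform on $[\frac14,\frac34]$ and $q=X\pm\varepsilon$, with a fixed sign and $\varepsilon\le\frac14$. Then $\kappa$ and the miscalibration component of the Brier score both equal $\varepsilon^2$, whereas the Kuiper error equals $\varepsilon$.

Which order applies depends on a combinatorial property of the user's problem. Suppose that actions are binary. The *exchange size* is the smallest $r$ such that, for every vector of real rewards, every suboptimal decision can be improved by changing at most $r$ actions. Quotas and matroid constraints, including spanning trees, have $r\le2$. So do gross substitutes valuations (Gul and Stacchetti, 1999). Fixed costs, paths, and perfect matchings have unbounded exchange size.

**Fact 4.** *In a problem with exchange size $r$, miscalibration costs at most $8r^2\kappa$ per case, however many cases there are. In a class of problems with unbounded exchange size, the worst-case cost is of order $\sqrt\kappa$.*

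Theorems 7 and 8 give the precise statements, in which the cases may have different distributions. The upper bound requires no density or margin condition.

## 6 Discussion

The triptych contains everything needed to compare two forecasts for all users of the form (2), provided that its displays are combined as in (1). For users whose problems have small exchange size, the gap in the Murphy diagram gives the right order for the cost of miscalibration. For unknown users, the Kuiper error is the relevant quantity.

Our results rely on payoffs that are linear in the outcomes, so they do not cover aversion to aggregate risk. The quantity $\Delta$ is a worst case, approached by users who are nearly indifferent between two large plans. For this reason it can be discontinuous where the two forecast distributions coincide.

Three questions remain open. The optimal factor in Fact 4 lies between the orders $\sqrt r$ and $r^2$, and we have not determined it. We do not have an exact dominance criterion for a fixed exchange size $r\ge2$. Finally, sampling uncertainty in (4) deserves study.

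## Appendix A. Rigorous statements and proofs

### A.1 The comparison theorem in any dimension

Let $X_1,X_2,Y$ be integrable random vectors in $\mathbb R^d$, and let $\mu_j$ be the law of $X_j$. For classification with $d$ classes, $Y$ is the indicator vector of the class. Put $B=[0,1]^d$.

A *decision problem* consists of a number $n$, sets $I_1,\dots,I_n\subseteq\{1,\dots,n\}$, and a bounded Borel set of decisions $(a_1,\dots,a_n,C)\in B^n\times\mathbb R$. The payoff is $\sum_i\langle a_i,y_i\rangle-C$. A *policy* selects a decision as a Borel function of the forecasts and an independent randomizer, in such a way that $a_i$ depends only on the randomizer and the forecasts indexed by $I_i$. The cases are independent copies of $(X_j,Y)$.

A *user* is a problem together with a policy for each $\mu_j$ that maximizes the expected payoff with forecasts in place of outcomes. The same policy is used for both forecasts if $\mu_1=\mu_2$. A *batch user* sees all forecasts and applies one Borel rule that is optimal for every forecast vector. We define $V_j$ and $\Delta$ as in Section 2.

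For a law $\alpha$ on $B$ and a law $\mu$ with finite mean, let $M(\alpha,\mu)$ be the maximum of $\mathbb E\langle A,X\rangle$ over their couplings. We use the existence of optimal couplings and the gluing lemma (Villani, 2009, Chapters 1 and 4). For a Borel map $a:\mathbb R^d\to B$, define

$$
\mathsf H_j(a)=\mathbb E\langle a(X_j),Y\rangle,\qquad
\mathsf L_{jk}(a)=\max_{X\sim\mu_j,\;X'\sim\mu_k}\mathbb E\langle a(X),X'\rangle .
$$

By gluing, every coupling of the law of $a(X_j)$ with $\mu_k$ has the form $(a(X),X')$. Hence $\mathsf L_{jk}(a)=M(\operatorname{law}a(X_j),\mu_k)$.

Let $\mathcal A_j$ be the set of maps with $\mathsf L_{jj}(a)=\mathbb E\langle a(X_j),X_j\rangle$. These are the multivariate analogues of nondecreasing decision rules. Call $a\in\mathcal A_j$ *strict* if $X'=X$ is the only maximizing coupling in $\mathsf L_{jj}(a)$.

Each $\mathsf L_{jk}$ is convex, being a maximum of linear functionals. Thus $\mathcal A_j$ is the zero set of a nonnegative convex functional. It is therefore convex, and $\mathsf L_{jj}$ is affine on it.

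The first lemma uses Blackwell's simulation argument to derive incentive constraints of the kind studied by Rochet (1987). The second gives a converse by means of quotas, a device reminiscent of Jackson and Sonnenschein (2007).

**Lemma 1.** *For every user there are $a_j\in\mathcal A_j$ and $C_j\in\mathbb R$ such that $V_j=\mathsf H_j(a_j)-C_j$ and*

$$
\mathsf L_{jk}(a_j)-C_j\le\mathsf L_{kk}(a_k)-C_k\qquad(j,k\in\{1,2\}). \tag{6}
$$

*If $\mu_1=\mu_2$, then we may take $a_1=a_2$ and $C_1=C_2$.*

*Proof.* Under forecast $j$, let $X^{(i)}$ and $A_i$ be the forecast and the action for case $i$. Let $C_j$ be the expected cost divided by $n$, and put

$$
a_j(x)=\frac1n\sum_{i=1}^n\mathbb E[A_i\mid X^{(i)}=x].
$$

Given $X^{(i)}$, the action $A_i$ is independent of the outcome of case $i$. Hence $V_j=\mathsf H_j(a_j)-C_j$. The face value of the policy, per case, is $\mathbb E\langle a_j(X_j),X_j\rangle-C_j$.

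Fix a coupling $(X,X')$ of $\mu_j$ and $\mu_k$. A user who receives forecast $k$ can replace each forecast, independently, by a draw from the conditional law of $X$ given $X'$. She can then run the policy for $\mu_j$ on these draws. This is an admissible policy, and its face value is $\mathbb E\langle a_j(X),X'\rangle-C_j$. By optimality, this is at most $\mathbb E\langle a_k(X_k),X_k\rangle-C_k$. Maximize over couplings. The case $j=k$ gives $a_j\in\mathcal A_j$, and then (6) follows. The last assertion holds by construction. ∎

**Lemma 2.** *Suppose that $a_j\in\mathcal A_j$ are strict and that (6) is strict for $j\ne k$. Then there are batch users, each with finitely many decisions, for which $V_j\to\mathsf H_j(a_j)-C_j$ as $n\to\infty$.*

*Proof.* Let $\alpha_j$ be the law of $a_j(X_j)$. Choose lists of $n$ points in $B$ whose empirical laws $\alpha_{j,n}$ converge weakly to $\alpha_j$. The user has two plans. Under plan $j$ she pays $nC_j$ and assigns the $j$th list to the cases in any order. Ties are broken in a fixed order.

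Let $\hat\mu_{k,n}$ be the empirical law of the forecasts under $X_k$. By Birkhoff's theorem, the best face value of plan $j$ is $M(\alpha_{j,n},\hat\mu_{k,n})-C_j$ per case. With $W$ denoting the 1-Wasserstein distance, gluing gives, for every $t>0$,

$$
|M(\alpha,\mu)-M(\alpha',\mu')|\le\sqrt d\,W(\mu,\mu')+t\,W(\alpha,\alpha')+\sqrt d\int_{|x|>t}|x|\,d\mu .
$$

So this face value converges almost surely to $\mathsf L_{jk}(a_j)-C_j$, and also in mean by uniform integrability. Since (6) is strict, plan $j$ is chosen under forecast $j$ with probability tending to one. The complementary event contributes $o(1)$ to $V_j$, again by uniform integrability.

Under forecast $j$, let $A_n$ be the action that the best assignment of plan $j$ gives to a uniformly chosen case, and let $\xi_n$ be the forecast for that case. Their laws are $\alpha_{j,n}$ and $\mu_j$, and $\mathbb E\langle A_n,\xi_n\rangle\to M(\alpha_j,\mu_j)$. Every weak limit of $(A_n,\xi_n)$ is therefore an optimal coupling. By strictness, it is the law of $(a_j(X_j),X_j)$.

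Now approximate $m_j=\mathbb E[Y\mid X_j=\cdot\,]$ in $L^1(\mu_j)$ by bounded continuous functions. Since $A_n$ is bounded and the law of $\xi_n$ is fixed, we obtain $\mathbb E\langle A_n,m_j(\xi_n)\rangle\to\mathsf H_j(a_j)$. This proves the claim. ∎

**Theorem 3.** *If $\mu_1\ne\mu_2$, then $\Delta(X_1,X_2)=\min_{\lambda\ge0}\{G_1(\lambda)+G_2(\lambda)\}$, where*

$$
\begin{aligned}
G_1(\lambda)&=\sup_{a\in\mathcal A_1}\big\{(1+\lambda)\mathsf L_{11}(a)-\lambda\mathsf L_{12}(a)-\mathsf H_1(a)\big\},\\
G_2(\lambda)&=\sup_{b\in\mathcal A_2}\big\{\mathsf H_2(b)-(1+\lambda)\mathsf L_{21}(b)+\lambda\mathsf L_{22}(b)\big\}.
\end{aligned}
$$

*Dominance holds if, and only if, $G_1(\lambda)=G_2(\lambda)=0$ for some $\lambda\ge0$. If $\mu_1=\mu_2$, then $\Delta(X_1,X_2)=\sup_{a\in\mathcal A_1}\{\mathsf H_2(a)-\mathsf H_1(a)\}$. In both cases, restricting to batch users leaves $\Delta$ unchanged.*

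*Proof.* Suppose that $\mu_1\ne\mu_2$. On $\mathcal A_1\times\mathcal A_2$ define the bounded concave functionals

$$
\begin{aligned}
J(a,b)&=\mathsf L_{11}(a)-\mathsf H_1(a)+\mathsf H_2(b)-\mathsf L_{21}(b),\\
K(a,b)&=\mathsf L_{11}(a)-\mathsf L_{12}(a)+\mathsf L_{22}(b)-\mathsf L_{21}(b).
\end{aligned}
$$

For $(a_1,a_2)=(a,b)$, condition (6) reads

$$
\mathsf L_{12}(a)-\mathsf L_{22}(b)\le C_1-C_2\le\mathsf L_{11}(a)-\mathsf L_{21}(b). \tag{7}
$$

The upper limit exceeds the lower by $K(a,b)$. Lemma 1 thus gives $\Delta\le v$, where $v=\sup\{J:K\ge0\}$.

We next find a point with $K>0$. Let $f(x)=\sum_l\log(1+e^{x_l})$ and $a^\circ=\nabla f$. The divergence

$$
D(x',x)=f(x')-f(x)-\langle a^\circ(x),x'-x\rangle
$$

is positive unless $x'=x$. Every coupling of $\mu_j$ and $\mu_k$ satisfies

$$
\mathbb E\langle a^\circ(X),X-X'\rangle=\mathbb Ef(X_j)-\mathbb Ef(X_k)+\mathbb ED(X',X).
$$

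Taking $j=k$ shows that $a^\circ$ is a strict element of $\mathcal A_j$. Next, add the identities for the optimal couplings with $(j,k)=(1,2)$ and $(2,1)$. The terms in $f$ cancel, and neither coupling is concentrated on the diagonal. Hence $K(a^\circ,a^\circ)>0$.

Let $K(a,b)\ge0$ and $0<\varepsilon<1$. The pair $(1-\varepsilon)(a,b)+\varepsilon(a^\circ,a^\circ)$ consists of strict maps. By concavity, it has $K>0$ and $J\ge J(a,b)-O(\varepsilon)$. Apply Lemma 2 to this pair, with $C_1-C_2$ just below the upper limit in (7). This gives $\Delta\ge v$.

A concave program with finite value and a strictly feasible point has no duality gap, and its dual minimum is attained (Luenberger, 1969, Section 8.6). Therefore

$$
\Delta=v=\min_{\lambda\ge0}\,\sup\,(J+\lambda K)=\min_{\lambda\ge0}\{G_1(\lambda)+G_2(\lambda)\}.
$$

The zero map shows that $G_1,G_2\ge0$, which gives the dominance criterion.

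If $\mu_1=\mu_2$, Lemma 1 gives the upper bound. For the lower bound, use the construction in Lemma 2 with a single plan, based on $(1-\varepsilon)a+\varepsilon a^\circ$. ∎

*Empirical records.* Theorem 3 also holds if $(X_1,X_2,Y)$ has the empirical law of a record of $n$ cases, and batch users face exactly these cases in uniformly random order. To see this, let $a_j(x)$ be the mean action given to a case with forecast $x$. Fix a permutation of the record. Compare the optimal decision under forecast $k$ with the decision taken under the permuted forecasts $j$, and average over the random order. This gives the inequality in the proof of Lemma 1 for that permutation, and Birkhoff's theorem extends it to all couplings. In Lemma 2, the lists can have laws exactly $\alpha_j$, so no limit is needed. The remaining proof is unchanged.

### A.2 The ROC sandwich and its consequences

Now let $d=1$. The curves in (3) are defined for all integrable forecasts and outcomes.

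**Theorem 4.** *If $\mu_1\ne\mu_2$, then (4) holds, and $X_1$ dominates $X_2$ if, and only if, (1) holds. If $\mu_1=\mu_2$, then $\Delta(X_1,X_2)=\max(H_2-H_1)$.*

*Proof.* By Hoeffding's covariance identity, the comonotone coupling is the unique maximizer of $\mathbb E[AX]$. Hence $a\in\mathcal A_j$ exactly when $a\circ Q_j$ is almost everywhere nondecreasing. In that case $a(Q_j(u))=\nu([1-u,1])$ almost everywhere for a probability measure $\nu$ on $[0,1]$, and

$$
\mathsf H_j(a)=\int H_j\,d\nu,\qquad\mathsf L_{jk}(a)=\int L_k\,d\nu .
$$

This shows that $G_1(\lambda)\le\max(Z_\lambda-H_1)$ and $G_2(\lambda)\le\max(H_2-Z_\lambda)$.

The constant rules and the rules $\mathbf 1\{x>t\}$ and $\mathbf 1\{x\ge t\}$ realize every point mass $\nu=\delta_c$, except when $c$ is interior to an interval that corresponds to an atom of $\mu_j$. On such an interval, $L_j$ and $H_j$ are affine. Since both $L$ curves are concave, $Z_\lambda-H_1$ is convex there when $j=1$, and $H_2-Z_\lambda$ is convex there when $j=2$. The maximum over the interval is thus attained at an endpoint, and both inequalities are equalities. The same argument applies to $H_2-H_1$ when $\mu_1=\mu_2$. ∎

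For a forecast $X$ with curves $L$ and $H$, let $\hat H$ be the least concave majorant of $H$. The isotonic recalibration $\hat X$ assigns to each case the slope of $\hat H$ at its rank. It is calibrated, and both of its curves equal $\hat H$.

**Corollary 5.**

*(a) If $X_1$ and $X_2$ are calibrated, then*
$$\Delta(X_1,X_2)=\max(L_2-L_1)=\sup_\theta\{\mathbb E(X_2-\theta)_+-\mathbb E(X_1-\theta)_+\}.$$

*(b) If $H_1=H_2=H$, then $X_1$ dominates $X_2$ if, and only if, $L_1=(1-t)L_2+tH$ for some $t\in[0,1]$.*

*(c) For every forecast $X$,*
$$\Delta(X,\hat X)=\max(L-H)+\max(H-L)=\sup_I\big|\mathbb E[(Y-X)\mathbf 1\{X\in I\}]\big|.$$

*Proof.* For (a), all three quantities vanish if the laws agree. Otherwise the expression in (4) is $\lambda\max(L_1-L_2)+(1+\lambda)\max(L_2-L_1)$, which is smallest at $\lambda=0$. The second equality follows from the conjugacy relations

$$
\mathbb E(X_j-\theta)_+=\max_c\{L_j(c)-\theta c\},\qquad L_j(c)=\inf_\theta\{\mathbb E(X_j-\theta)_++\theta c\}.
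$$

For (b), equal laws correspond to $t=0$. Otherwise (1) says that $Z_\lambda=H$, which is the assertion with $t=1/(1+\lambda)$.

For (c), put $s=\max(H-L)$. Since $L+s$ is a concave majorant of $H$, we also have $s=\max(\hat H-L)$. The expression in (4) is

$$
\max\{L-H+\lambda(L-\hat H)\}+(1+\lambda)s\ \ge\ \max(L-H)+s,
$$

with equality at $\lambda=0$. If $X$ and $\hat X$ have the same law, then $L=\hat H$ and $s=0$, and Theorem 4 gives the same value. Finally, $L-H$ is affine on the intervals that correspond to atoms. Its range is therefore the largest absolute increment between two threshold rates, which is the Kuiper error. ∎

**Proposition 6.** *In Scenario B, $\Delta(X_1,X_2)=\varepsilon/32$, while $V_1\ge V_2$ for every batch user with $n\le1/\varepsilon$.*

*Proof.* Put $w(x)=x(1-x)(2x-1)$. Here $L_2(c)=H_2(c)=c/2\le L_1(c)$. So (4) is minimized at $\lambda=0$, with value $\max(L_1-H_1)=\varepsilon\int_{1/2}^1w=\varepsilon/32$.

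Let $\phi(x)$ be the optimal face value of a batch user at $x\in[0,1]^n$. This function is convex and Lipschitz, and the chosen action vector equals $\nabla\phi$ almost everywhere. Since $w(0)=w(1)=0$, integration by parts gives

$$
nV_1=\int\Big(\phi-\varepsilon\sum_iw(x_i)\,\partial_i\phi\Big)dx=\int\phi(x)\Big(1+\varepsilon\sum_iw'(x_i)\Big)dx .
$$

We have $w'\ge-1$, $\int_0^1w'=0$, and $w'(x)=w'(1-x)$. If $n\varepsilon\le1$, the last factor is thus a probability density with mean $(\frac12,\dots,\frac12)$. Jensen's inequality gives $nV_1\ge\phi(\frac12,\dots,\frac12)=nV_2$. ∎

### A.3 Classification by exchange size

From here on, subscripts refer to cases. Let $(X_i,Y_i)\in[0,1]\times\{0,1\}$ be independent, but not necessarily identically distributed. Put $q_i=\mathbb E[Y_i\mid X_i]$, and define $\kappa_i$ by (5).

A *0–1 problem* is a nonempty set $\mathcal F\subseteq\{0,1\}^n$ with a cost $C:\mathcal F\to\mathbb R$. Let $a(x)$ be the first maximizer of $\langle a,x\rangle-C(a)$ in a fixed ordering of $\mathcal F$. The expected gain from recalibration is $\mathbb ER$, where

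$$
R=\max_{b\in\mathcal F}\{\langle b,q\rangle-C(b)\}-\{\langle a(X),q\rangle-C(a(X))\}.
$$

**Theorem 7.** *If the exchange size is at most $r$, where $r\ge1$, then $\mathbb ER\le8r^2\sum_i\kappa_i$.*

We charge $R$ to cost–loss decisions whose thresholds do not depend on the case concerned. Thresholds of this type underlie the isolation lemma of Mulmuley et al. (1987) and the work of Beier and Vöcking (2006). The difficulty here is that the errors of many cases act together, on arbitrary scales, and only a bounded number of thresholds can be spent on each case.

*Proof.* **Step 1: Covers bound the gain.** Fix $X$, and write

$$
a=a(X),\qquad\sigma_i=2a_i-1,\qquad e_i=(\sigma_i(X_i-q_i))_+ .
$$

Call a nonempty set $T$ of at most $r$ cases an *exchange* if flipping the coordinates of $a$ in $T$ gives some $a^T\in\mathcal F$. Its *slack* is

$$
g_T=\sum_{i\in T}\sigma_iX_i-C(a)+C(a^T)\ge0 .
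$$

A vector $u\ge0$ *covers* $T$ if $\sum_{i\in T}u_i\ge\sum_{i\in T}e_i-g_T$.

Suppose that $u$ covers every exchange. Then no exchange improves $a$ under the rewards $q_i+\sigma_iu_i$, so $a$ is optimal for these rewards. Comparing $a$ with any $b\in\mathcal F$ gives

$$
R\le\sum_iu_i. \tag{8}
$$

**Step 2: A randomized cover.** Give the cases independent uniform colors in $\{1,\dots,N\}$, where $N=r^2-r+1$. Call an exchange *rainbow* if its members have distinct colors. Each exchange is rainbow with probability at least $1-\binom r2/N>\frac12$.

We run $N$ stages, using only rainbow exchanges. Initially all cases are *waiting*, and the slacks are $g_T$. For a case $i$ that is waiting at the start of stage $t$, let $s_i(t)$ be the smallest current slack of a rainbow exchange containing $i$. Let $T_i(t)$ be the first minimizer in a fixed ordering of subsets. If there is no such exchange, put $s_i(t)=\infty$ and $T_i(t)=\varnothing$.

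In stage $t$, all waiting cases $j$ of color $t$ are *processed* simultaneously and cease to wait:

- Case $j$ absorbs $v_j=\min\{e_j,s_j(t)\}$. The slack of every rainbow exchange containing $j$ decreases by $v_j$.
- If $e_j>s_j(t)$, then $j$ is *blocked*. Every other waiting member $k$ of $T_j(t)$ is then *frozen*: it ceases to wait and receives $v_k=0$.

A rainbow exchange has at most one member of each color, so its slack never becomes negative. Hence $u=e-v$ is nonnegative and covers every rainbow exchange. Twice the average of $u$ over colorings therefore covers every exchange. By (8),

$$
\mathbb ER\le2\,\mathbb E\sum_iu_i. \tag{9}
$$

**Step 3: Charging.** Put $\ell_i(D)=(e_i-D)_+\mathbf 1\{D\ge0\}$. Attach to case $i$ a list with the following entries:

- $s_i(t)$, for each stage $t$ at whose start $i$ is waiting;
- $s_i(t)-e_k/2$, for each $k\in T_i(t)\setminus\{i\}$, if $i$ is processed in stage $t$.

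Index entries of the first kind by $t$, and those of the second kind by the position of $k$ in $T_i(t)\setminus\{i\}$. There are $N+r-1=r^2$ possible indices. We claim that

$$
\sum_iu_i\le2\sum_i\ \sum_{D\text{ in the list of }i}\ell_i(D). \tag{10}
$$

A case $j$ processed in stage $t$ has $u_j=\ell_j(s_j(t))$. For a frozen case $k$, choose a case $j$ that froze it, say in stage $t$. Then $u_k=e_k$ and $s_k(t)\le s_j(t)<e_j$. If $s_j(t)\le e_k/2$, then $u_k\le2\ell_k(s_k(t))$. Otherwise $D=s_j(t)-e_k/2$ is positive and $e_j-D>e_k/2$, so $u_k\le2\ell_j(D)$. No entry is charged twice, and (10) follows.

**Step 4: Leaving one case out.** Fix $i$. Run the same procedure after deleting $i$ and all exchanges that contain it. We claim that, as long as $i$ is waiting in the original run, all other cases have the same status and absorbed amount in both runs.

Argue by induction over the stages. Consider a case $j$ processed in a stage after which $i$ is still waiting. If $j$ is not blocked, it remains unblocked when exchanges are deleted. If $j$ is blocked, then $T_j(t)$ does not contain $i$, since otherwise $i$ would be frozen. The smallest slack and its first minimizer are thus unchanged. This proves the claim.

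On the event $\sigma_i=\sigma$, the vector $a$ is the first maximizer among the decisions with that value of the $i$th coordinate. This restricted maximizer is a function of the other forecasts alone. While $i$ is waiting, the current slack of each rainbow exchange containing $i$ therefore equals $\sigma X_i$ plus a function of the other cases and the colors. In particular, $T_i(t)$ is a function of the other cases and the colors.

Consequently, for each list index and each sign $\sigma$, there is a threshold $\theta_\sigma$, independent of $(X_i,Y_i)$, with the following property. Whenever $\sigma_i=\sigma$ and the entry is present and finite, it equals $D=\sigma(X_i-\theta_\sigma)$. Its contribution to the inner sum in (10) is thus at most

$$
(\theta_{+}-q_i)_+\mathbf 1\{X_i\ge\theta_{+}\}+(q_i-\theta_{-})_+\mathbf 1\{X_i\le\theta_{-}\}.
$$

Each term has expectation at most $\kappa_i$ by (5), where for the first we let $\theta\uparrow\theta_+$. Hence (10) gives $\mathbb E\sum_iu_i\le4r^2\sum_i\kappa_i$, and (9) completes the proof. ∎

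Call a class of 0–1 problems *closed* if it is stable under three operations: multiplying the cost by a positive constant, adding a linear function to the cost, and removing cases by fixing their actions. For such a class, let $\Lambda(\kappa)$ be the supremum of $\mathbb ER/n$ over its problems and over independent cases with all $\kappa_i\le\kappa$.

**Theorem 8.** *Let $r\in\{1,2,\dots,\infty\}$ be the supremum of the exchange sizes in a closed class. For $0<\kappa\le\frac1{16}$,*

$$
\tfrac38\min\{\sqrt r\,\kappa,\ \sqrt\kappa\}\ \le\ \Lambda(\kappa)\ \le\ \min\{8r^2\kappa,\ \sqrt{2\kappa}\}.
$$

*Thus $\Lambda(\kappa)$ is of order $\kappa$ if $r$ is finite, and of order $\sqrt\kappa$ otherwise.*

*Proof.* The first upper bound is Theorem 7. For the second, optimality of $a(X)$ gives $R\le\sum_i|q_i-X_i|$. Integrating the expectation in (5) over $\theta\in[0,1]$ gives $\frac12\mathbb E(q_i-X_i)^2\le\kappa_i$, and the Cauchy–Schwarz inequality applies.

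For the lower bound, take a problem in the class with exchange size $\rho\ge1$. For each $a\in\mathcal F$, the rewards under which $a$ is optimal form a full-dimensional polyhedron, with one inequality for each competitor $a'$. By the definition of $\rho$, one of these polyhedra has a facet that comes from a pair $a,a'$ differing in $s\ge\rho$ coordinates. Distinct competitors have nonproportional normals $a-a'$. So at a relative interior point $w$ of this facet, exactly $a$ and $a'$ are optimal.

Replace the cost by

$$
b\mapsto t\{C(b)-\langle b,w\rangle\}+\langle b,v\rangle,
$$

with $v$ chosen below and $t$ large. Then only $a$ and $a'$ can be optimal for rewards in $[0,1]^n$, and their cost difference is $\langle a-a',v\rangle$. Fix the coordinates on which they agree. This leaves a problem in the class with $s$ cases.

Put $\sigma=a-a'$ and $\varepsilon=\sqrt\kappa$. Let $X_i$ be uniform on $[\frac14,\frac34]$, with $q_i=X_i+\sigma_i\varepsilon$. Then $\kappa_i=\varepsilon^2$. Write $S=\sum_i\sigma_i(X_i-\frac12)$, and choose $v$ so that the face-value advantage of $a$ over $a'$ is $S-s\varepsilon/2$. The true advantage is $S+s\varepsilon/2$. By the symmetry of $S$,

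$$
\frac{\mathbb ER}{s}=\frac\varepsilon2\,\mathbb P\big(|S|<s\varepsilon/2\big).
$$

The variable $S$ has a symmetric unimodal density and variance $s/48$. Hence $z\mapsto\mathbb P(|S|<z)$ is concave, and by Chebyshev's inequality it is at least $\frac34$ at $z=\sqrt{s/12}$. Therefore

$$
\frac{\mathbb ER}{s}\ge\frac{3\varepsilon}8\min\{1,\varepsilon\sqrt{3s}\}\ge\frac38\min\{\sqrt\kappa,\sqrt\rho\,\kappa\}.
$$

Taking the supremum over $\rho$ proves the theorem. ∎
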